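\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{AN ORDER BARRIER FOR INTERNAL-STAGE CONTROLS OF DISCRETE LQR METHODS BASED ON RUNGE-KUTTA DISCRETIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how accurate the internal-stage controls of a Runge-Kutta (RK) discretization can be for linear quadratic optimal control problems with constant coefficients. As shown in [Z. Xie and T. Gang, \textit{Discrete LQR and ILQR methods based on high order Runge-Kutta methods}, arXiv:2112.15261], these controls often have a lower order than the RK method. We prove that if $m$ internal-stage controls of an $s$-stage method have order $n$, at distinct times other than the two ends of the step, then $n\le s+1+s/(m+1)$. Then we construct implicit methods which attain this barrier up to an additive constant depending only on $m$. With nonzero weights of either sign, this can be done for every $m\ge1$. With positive weights, it can be done if and only if $m\notin\{1,3,5\}$; for the three exceptional values, positivity costs a fixed fraction of additional stages when $n$ is large. In particular, two internal-stage controls of a method with positive weights can have order $4s/3-O(1)$, whereas Gauss collocation gives $s+1$. We also give a five-stage method with positive weights whose midpoint control has the optimal order eight.
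\end{abstract}

\section{Introduction}
A direct approach with RK discretization yields two kinds of approximations to the solution of an optimal control problem (OCP). The internal-stage controls are the decision variables of the discrete problem, and the node controls are recovered afterwards from the discrete states and costates. Hager \cite{Hager} proved that the node controls have the order of the RK method in OCP, and observed that the internal-stage controls may converge more slowly. Xie and Gang \cite{XG} studied this loss through order conditions for single stages. They found it in the usual third and fourth order explicit methods, and for this reason their discrete linear quadratic regulator (DLQR) method returns node controls. They leave aside the design of implicit methods without the loss, and they point out that special problems may allow higher orders. We take up these two points for the problems to which DLQR is applied there, namely linear quadratic problems with constant coefficients. There are two tasks:

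\textbf{Task (1)}: With $s$ stages, how high can the order of $m$ internal-stage controls be?

\textbf{Task (2)}: Can this order be reached with positive weights, as required in \cite{Hager,XG} to make the discrete problem a minimization?

The order at the nodes is well understood. It is the order of a symplectic partitioned RK method \cite{BL,Hager,SS}, and the classical implicit families are examined in \cite{Flaig}. Inside the step, the standard benchmark is the $s$-stage Gauss method, which has order $2s$ at the nodes and order $s+1$ at the stages. We know of no published $s$-stage method whose internal-stage control at an interior time exceeds the order $s+1$ on all linear quadratic problems.

Our answer to Task (1) is the barrier
\begin{equation}\label{barrier}
n\le s+1+\frac{s}{m+1}
\end{equation}
for $m$ controls of order $n$ at distinct times other than the ends of the step. If the weights are only required to be nonzero, then for every $m$ the barrier is attained up to an additive constant depending on $m$. So one control can have order about $3s/2$, two controls about $4s/3$, and so on. The answer to Task (2) depends on $m$: it is yes for all even $m$ and all odd $m\ge7$, and it is no for $m=1,3,5$, even asymptotically. For these three values we bound the best ratio of $s$ to $n$ but do not determine it.

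Several classical ideas enter the proofs. We encode rational approximations of the exponential by one polynomial, as did Hermite \cite{Hermite} and N{\o}rsett \cite{Norsett}. The average of a method and its adjoint part is symplectic, as observed by Sun \cite{Sun}. Hairer and Leone \cite{HL} realized a given stability function by a symplectic RK method and related its poles to the signs of the weights; we need a version in which several stages are prescribed as well. Kuijlaars, Stahl, Van Assche and Wielonsky \cite{KSVW} found the limiting zero distribution of the diagonal Hermite-Pad\'e polynomials for three equally spaced exponents, and their algebraic function is the case $m=1$ of the one in Subsection \ref{sub:exceptional}. The main new steps are the two results on the location of zeros in Section \ref{sec:positive}, one positive and one negative, whose thresholds meet at $m=7$.

\subsection{Overview and notations}
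Section \ref{sec:conditions} turns the accuracy of an internal-stage control into algebraic conditions. Section \ref{sec:barrier} proves the barrier and gives the five-stage example. Methods attaining the barrier are constructed in Section \ref{sec:nonzero}, and positive weights are treated in Section \ref{sec:positive}. Two proofs are placed in the appendices.

An RK method has a real matrix $\cA=(a_{ij})$ and real weights $b_i\ne0$ with $\sum_ib_i=1$. We write $\one=(1,\dots,1)^T$ and $c_i=\sum_ja_{ij}$. The adjoint part $\bar\cA$ has the entries $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. A polynomial is called \emph{stable} if all its zeros have negative real part. The coefficient of $z^l$ in a power series $f$ is $[z^l]f$.

For a polynomial $\omega$ of degree $n-1$, we put
\begin{equation}\label{FP}
F[\omega](z)=\sum_{j\ge0}\omega^{(j)}(1)z^{-j-1},\qquad P[\omega](z)=z^nF[\omega](z).
\end{equation}
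Then $P[\omega]$ is a polynomial which does not vanish at $0$. Its degree is $n-1-\kappa$, where $\kappa$ is the multiplicity of $1$ as a zero of $\omega$. We will use the identities
\begin{equation}\label{laplace}
F[\omega'](z)=zF[\omega](z)-\omega(1),\qquad
F[\omega](z)=\int_1^\infty e^{-z(t-1)}\omega(t)\,dt\quad(\re z>0).
\end{equation}

\section{The equivalence of internal-stage accuracy and algebraic order conditions}\label{sec:conditions}
Consider the linear quadratic problem of \cite[Section 4]{XG}:

\noindent\textbf{Problem 2.1}
\[
\min_u\int_0^{t_f}\Big(\frac12x^TQx+\frac12u^TRu\Big)dt+\frac12x(t_f)^TMx(t_f)
\]
subject to
\[
\dot x=Ax+Bu,\qquad x(0)=x_0,
\]
where all matrices are constant and $Q\ge0$, $M\ge0$, $R>0$ are symmetric. The dimensions and the horizon $t_f>0$ are arbitrary. The optimal control is $u^*=-R^{-1}B^Tp^*$, where $y^*=(x^*,p^*)$ is the unique solution of
\begin{equation}\label{canonical}
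\dot y=Hy,\qquad H=\begin{bmatrix}A&-BR^{-1}B^T\\-Q&-A^T\end{bmatrix},\qquad x(0)=x_0,\quad p(t_f)=Mx(t_f).
\end{equation}
We regard $y^*$ and $u^*$ as defined for all real $t$.

Let $h=t_f/N$ and $t_k=kh$. If the state equation and the cost are discretized by an RK method, with one control $u_{ki}$ for each stage, the stationarity conditions are \cite{Hager,SS}
\begin{equation}\label{discrete}
\begin{aligned}
x_{k+1}&=x_k+h\textstyle\sum_ib_i(Ax_{ki}+Bu_{ki}),& x_{ki}&=x_k+h\textstyle\sum_ja_{ij}(Ax_{kj}+Bu_{kj}),\\
p_{k+1}&=p_k-h\textstyle\sum_ib_i(Qx_{ki}+A^Tp_{ki}),& p_{ki}&=p_k-h\textstyle\sum_j\bar a_{ij}(Qx_{kj}+A^Tp_{kj}),
\end{aligned}
\end{equation}
together with $u_{ki}=-R^{-1}B^Tp_{ki}$ and $p_N=Mx_N$. For small $h$ this system has a unique solution. With positive weights it is the minimizer computed by DLQR. If some weight is negative, it is in general only a stationary point.

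\begin{definition}\label{def:order}
The $i$-th internal-stage control has \emph{order} $n$ if, for every instance of Problem 2.1,
\[
\max_{0\le k\le N-1}\|u_{ki}-u^*(t_k+c_ih)\|=O(h^n).
\]
An RK method is of \emph{type} $(m,n)$ if it has $m$ stages with pairwise distinct $c_i\notin\{0,1\}$ whose controls have order $n$. The least number of stages of such a method is denoted by $s_m(n)$, and by $s_m^+(n)$ if the weights must be positive.
\end{definition}

The values $c_i=0,1$ are excluded because such a control belongs to a node and may simply coincide with the node control. A \emph{word} of length $l\ge0$ is a formal product of $l$ factors, each equal to $\cA$ or $\bar\cA$. The following characterization is proved in Appendix \ref{app:conditions}.

\begin{proposition}\label{prop:conditions}
The $i$-th internal-stage control has order $n\ge1$ if and only if
\begin{subequations}\label{conditions}
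\begin{align}
b^Tw\one&=\frac1{(l+1)!}&&\text{for all words $w$ of length $l\le n-1$},\label{cond1}\\
(\bar\cA w\one)_i&=\frac{c_i^{\,l+1}}{(l+1)!}&&\text{for all words $w$ of length $l\le n-2$}.\label{cond2}
\end{align}
\end{subequations}
\end{proposition}

\begin{remark}
Condition \eqref{cond1} says that the node values have order $n$ on Problem 2.1. Its necessity means that a stage cannot gain accuracy by cancelling its own defect against the error accumulated at the nodes.
\end{remark}

\section{Order barrier for internal-stage controls}\label{sec:barrier}
We state the barrier first and prove it at the end of the section.

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $m\ge1$. Every $s$-stage RK method of type $(m,n)$ satisfies \eqref{barrier}. Equivalently,
\[
s_m^+(n)\ge s_m(n)\ge\frac{m+1}{m+2}(n-1).
\]
\end{theorem}

\begin{remark}
For $m=s$ the barrier is $n\le s+1$, and the Gauss method attains it. For $m=1$ it shows that a method of order greater than $3s/2+1$ in OCP loses order at every stage with $c_i\notin\{0,1\}$. The barrier also holds for any class of problems containing Problem 2.1. Our sharpness results concern constant-coefficient linear quadratic problems only.
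\end{remark}

The next example shows that a single control can go well beyond $s+1$.

\begin{example}\label{ex:five}
Let $(\xi_1,\xi_2,\xi_3,\xi_4)=(3^{-1/2},15^{-1/2},35^{-1/2},42^{-1/2})$. Define $5\times5$ matrices $X$ and $J$ whose nonzero entries are
\[
X_{11}=1,\qquad X_{l+1,l}=-X_{l,l+1}=\xi_l,\qquad J_{l+1,l}=J_{l,l+1}=l\xi_l\qquad(1\le l\le4).
\]
The eigenvalues $\gamma_1<\dots<\gamma_5$ of $J$ are the zeros of $105t^5-130t^3+33t$. Let $v_i$ be the corresponding eigenvectors with first component $1$, and put
\[
b_i=\frac1{v_i^Tv_i}>0,\qquad a_{ij}=\frac12b_j\,v_i^TXv_j .
\]
Then $c_i=(1+\gamma_i)/2$, so $c_3=1/2$. With $63$ in place of $42$, this would be the Gauss method in the form given by the W-transformation \cite[Section IV.5]{HW}.

Since $X+X^T=2e_1e_1^T$, we have $\bar\cA=\cA$. Since the $v_i$ are orthogonal, $b^T\cA^l\one=e_1^T(X/2)^le_1$ and $(\cA^l\one)_i=v_i^T(X/2)^le_1$. We have $v_3=(1,0,-\sqrt5/2,0,3\sqrt6/8)^T$ and
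\[
P(z)=\det(I+zX)=1+z+\frac{19}{42}z^2+\frac5{42}z^3+\frac2{105}z^4+\frac1{630}z^5 .
\]
Cramer's rule gives
\begin{align*}
1+2z\,e_1^T(I-zX)^{-1}e_1&=\frac{P(z)}{P(-z)}=e^{2z}+O(z^9),\\
v_3^T(I-zX)^{-1}e_1&=\frac{1-z^2/21+z^4/840}{P(-z)}=e^z+O(z^8).
\end{align*}
By Proposition \ref{prop:conditions}, the midpoint control $u_{k3}$ has order $8$. By Theorem \ref{thm:barrier}, no five-stage method is of type $(1,9)$.
\end{example}

The proof of the barrier rests on the following lemma. Its statement about positive weights is needed in Section \ref{sec:positive}.

\begin{lemma}\label{lem:omega}
Let an $s$-stage method be of type $(m,n)$, with $\kappa=n-1-s\ge1$. Number the $m$ accurate stages first and put $\gamma_i=2c_i-1$. Then there is a real polynomial $\omega$ of degree $n-1$, either even or odd and with $\omega^{(n-1)}=1$, which has zeros of multiplicity at least $\kappa$ at $-1,1,\gamma_1,\dots,\gamma_m$. If the weights are positive, $\omega$ can be chosen so that $P[\omega]$ is stable.
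\end{lemma}

\begin{proof}
Let $*$ denote the adjoint for the nondegenerate form $\ip vw=\sum_ib_iv_iw_i$. Then $\bar\cA=\one b^T-\cA^*$, so the average $\cS=(\cA+\bar\cA)/2$ satisfies
\begin{equation}\label{symplectic}
\cS+\cS^*=\one\ip{\one}{\cdot}.
\end{equation}
Let $\cK$ be the span of $\one,\cS\one,\cS^2\one,\dots$ if the weights are positive, and let $\cK=\mathbb R^s$ otherwise. In both cases $\cK$ is invariant under $\cS$ and $\cS^*$, and the form is nondegenerate on $\cK$. Put
\[
P(z)=\det\big((I+2z\cS)|_{\cK}\big),\qquad Y(z)=(I-2z\cS)^{-1}\one .
\]
The entries of $P(-z)Y(z)$ are polynomials of degree at most $s-1$. The formula for the determinant of a rank-one update and \eqref{symplectic} give
\begin{equation}\label{stabfun}
1+2z\ip{\one}{Y(z)}=\frac{\det((I+2z\cS^*)|_{\cK})}{\det((I-2z\cS)|_{\cK})}=\frac{P(z)}{P(-z)} .
\end{equation}
The power $\cS^l$ is the average of all words of length $l$. Hence \eqref{conditions} implies
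\begin{equation}\label{approx}
\frac{P(z)}{P(-z)}=e^{2z}+O(z^{n+1}),\qquad 1+2z(\bar\cA Y(z))_i=e^{(1+\gamma_i)z}+O(z^n)\quad(i\le m).
\end{equation}
By the first relation, we may define
\[
\omega(t)=[z^{n-1}]\,P(z)e^{(t-1)z}=[z^{n-1}]\,P(-z)e^{(t+1)z}.
\]
The two expressions show that $\omega(-t)=(-1)^{n-1}\omega(t)$. The first one gives $\omega^{(n-1)}=1$ and $P[\omega]=P$. For $t\in\{-1,1,\gamma_1,\dots,\gamma_m\}$, the series $P(-z)e^{(t+1)z}$ agrees up to $O(z^n)$ with a polynomial of degree at most $s$, by \eqref{approx}. At these points,
\[
\omega^{(j)}(t)=[z^{n-1-j}]\,P(-z)e^{(t+1)z}=0\qquad(0\le j<\kappa).
\]

Now let the weights be positive, and extend the form to a Hermitian inner product. Let $\cS v=\lambda v$ with $v\ne0$ in the complexification of $\cK$. By \eqref{symplectic}, $2\re\lambda\,\ip vv=|\ip\one v|^2$. If $\ip\one v=0$, then $\cS^*v=-\lambda v$, so $v$ is orthogonal to every $\cS^l\one$ and hence to itself. This is impossible. Thus $\re\lambda>0$, and $P$ is stable.
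\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
We may assume $n\ge s+2$. Counting the zeros of $\omega$ in Lemma \ref{lem:omega} gives $(m+2)(n-1-s)\le n-1$, which is \eqref{barrier}.
\end{proof}

\section{RK methods with nonzero weights attaining the order barrier}\label{sec:nonzero}
Since $\omega$ is even or odd, an accurate control at $c_i$ uses up zeros at both $\gamma_i$ and $-\gamma_i$. To approach the barrier for large $n$, the times must therefore be symmetric about $1/2$. When negative weights are allowed, nothing more is needed.

\begin{theorem}[Sharpness for nonzero weights]\label{thm:nonzero}
Let $\{c_1,\dots,c_m\}$ be any set of $m\ge1$ real numbers, other than $0$ and $1$, which is symmetric about $1/2$. For every $n\ge1$ there is an RK method with nonzero weights and with
\begin{equation}\label{upper}
s\le\frac{m+1}{m+2}\,n+6m+5
\end{equation}
stages, which has internal-stage controls of order $n$ at these $m$ times. In particular, $s_m(n)=\frac{m+1}{m+2}n+O(m)$.
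\end{theorem}

The proof reverses Lemma \ref{lem:omega}. We first show how a suitable polynomial produces a method, and then we find the polynomial.

\subsection{Algorithm: construction of an RK method from a polynomial}

\begin{proposition}\label{prop:realization}
Let $\omega$ be an odd real polynomial of degree $n-1$. Suppose it has a zero of multiplicity exactly $\kappa\ge1$ at $1$, and zeros of multiplicity at least $\kappa+1$ at distinct real points $\gamma_1,\dots,\gamma_m$. Let $P=P[\omega]$, and suppose that $P(z)$ and $P(-z)$ are coprime. Then there is an RK method with $n-1-\kappa+m$ stages and $\bar\cA=\cA$, which has controls of order $n$ at the times $c_j=(1+\gamma_j)/2$, $j\le m$. If $P$ is stable, its weights are positive.
\end{proposition}

\begin{proof}
Normalize $\omega^{(n-1)}=1$. As $\omega$ is odd, $\omega^{(n-2)}(t)=t$, so $P(0)=P'(0)=1$. The degree of $P$ is $d=n-1-\kappa$. The construction has four steps.
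\begin{enumerate}[(1)]
\item \textbf{Rational approximations.} Put $P_t(z)=\sum_j\omega^{(j)}(t)z^{n-1-j}$. Taylor's formula gives $P(z)e^{(t-1)z}=P_t(z)+O(z^n)$, and oddness gives $P_{-1}(z)=P(-z)$. So the odd function $P(z)e^{-z}-P(-z)e^z$ is $O(z^n)$, and it is $O(z^{n+1})$ because $n$ is even. Therefore
\begin{equation}\label{rational}
\frac{P(z)}{P(-z)}=e^{2z}+O(z^{n+1}),\qquad\frac{P_{\gamma_j}(z)}{P(-z)}=e^{2c_jz}+O(z^n),\qquad\deg P_{\gamma_j}\le d-1 .
\end{equation}

\item \textbf{Construction of a bilinear form.} Take a real $d\times d$ companion matrix $\cS$ with $\det(I+2z\cS)=P(z)$ and a cyclic vector $g$. No two eigenvalues of $\cS$ add up to zero, so the equation $\cS\Sigma+\Sigma\cS^T=gg^T$ has a unique solution $\Sigma$, which is symmetric. If $\Sigma v=0$, the equation gives first $g^Tv=0$ and then $\Sigma\cS^Tv=0$. By iteration, $v^T\cS^lg=0$ for all $l$, so $v=0$. Hence we can define $\ip vw=v^T\Sigma^{-1}w$. For this form,
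\[
\cS+\cS^*=g\ip g\cdot,\qquad\ip gg=2\operatorname{tr}\cS=P'(0)=1 .
\]
If $P$ is stable, then $\Sigma=\int_0^\infty e^{-t\cS}gg^Te^{-t\cS^T}dt$, and the form is positive definite.

\item \textbf{Construction of the accurate stages.} Since $g$ is cyclic, the linear map $\delta\mapsto P(-z)\ip\delta{(I-2z\cS)^{-1}g}$ is a bijection from $\mathbb R^d$ to the real polynomials of degree at most $d-1$. Let $\delta_j$ be the preimage of $P_{\gamma_j}$. From \eqref{rational} and the computation \eqref{stabfun} we obtain
\begin{equation}\label{moments}
\ip g{\cS^lg}=\frac1{(l+1)!},\qquad\ip{\delta_j}{\cS^lg}=\frac{c_j^{\,l}}{l!}\qquad(0\le l\le n-1).
\end{equation}
To make these vectors orthogonal, we add a Euclidean space $\mathbb R^m$ as an orthogonal summand, on which $\cS$ acts as zero. Choose $\lambda>m$ so large that $\lambda I_m-(\ip{\delta_i}{\delta_j})_{ij}$ is positive definite, and let $\eta_1,\dots,\eta_m$ be vectors of the new summand with this Gram matrix. The vectors $v_j=\delta_j+\eta_j$ are orthogonal, have $\ip{v_j}{v_j}=\lambda$, and satisfy \eqref{moments} in place of the $\delta_j$.

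\item \textbf{Calculation of the coefficients.} The projection $g'$ of $g$ onto the orthogonal complement of $v_1,\dots,v_m$ has $\ip{g'}{g'}=1-m/\lambda>0$. Complete $g'$ to an orthogonal basis of this complement. Rotate the first basis vector slightly against each of the others in turn, by an ordinary or a hyperbolic rotation according to the signs. This gives an orthogonal basis $v_{m+1},\dots,v_{m+d}$ of the complement with $\ip{v_i}g\ne0$, which we rescale so that $\ip{v_i}g=1$. Define
\[
b_i=\frac1{\ip{v_i}{v_i}},\qquad a_{ij}=b_j\ip{v_i}{\cS v_j}\qquad(1\le i,j\le m+d).
\]
In the coordinates $v\mapsto(\ip{v_i}v)_i$, the vector $g$ becomes $\one$, the operator $\cS$ becomes $\cA$, and the form has the matrix $\operatorname{diag}(b_i)$. Hence $\bar\cA=\cA$, and \eqref{moments} gives the row sums $c_j$ and the conditions \eqref{conditions} for the first $m$ stages. If the form is positive definite, all $b_i$ are positive.\qedhere
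\end{enumerate}
\end{proof}

\begin{remark}
Because $\bar\cA=\cA$, the first $m$ stages approximate both state and costate with order $n$, for every constant matrix $H$. So the controls of these methods keep their order if the running cost contains a mixed term in $x$ and $u$, as long as it is convex and $R>0$.
\end{remark}

\subsection{Choice of the polynomial}
Here and in Subsection \ref{sub:construction}, $\kappa$ is the even integer with
\begin{equation}\label{kappa}
\frac n{m+2}\le\kappa<\frac n{m+2}+2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nonzero}]
Put $\gamma_j=2c_j-1$ and
\[
\pi(t)=(t^2-1)\prod_j(t-\gamma_j),\qquad\omega_0(t)=t^\iota(t^2-1)^\kappa\prod_j(t-\gamma_j)^{\kappa+1},
\]
where $\iota=1$ for even $m$ and $\iota=0$ for odd $m$. Then $\omega_0$ is odd and $\pi^2$ is even. We look for $\omega$ in the form $\omega_0(t)\rho(t^2)$, with $\rho$ real, monic and of degree $m+1$.

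We claim that no $z_0\ne0$ is a zero of $P[\omega]$ for all such $\rho$. Otherwise $F[t^{2j}\omega_0](z_0)=0$ for $0\le j\le m+1$. For $q=t^{2l}\pi^2\omega_0$ with $l\ge0$, \eqref{laplace} gives $F[q''-z_0^2q](z_0)=0$. Moreover, $q''-z_0^2q$ is $\omega_0$ times an even polynomial of degree exactly $2(m+2+l)$. By induction, $F[t^{2j}\omega_0](z_0)=0$ for all $j$. The function $f(z)=e^{-z}F[\omega_0](z)$ satisfies $f^{(2j)}(z)=e^{-z}F[t^{2j}\omega_0](z)$, so $f(2z_0-z)=-f(z)$. But $f$ has a pole at $0$ and none at $2z_0$. This proves the claim.

Fix $\rho_0$ with $\rho_0(1)\ne0$, and let $P^{0}$ be the corresponding polynomial $P[\omega]$. By the claim, each zero of $P^0$ excludes only a proper affine subspace of choices of $\rho$. So there is a $\rho_1$ whose polynomial $P^1$ is coprime to $P^0$. The polynomial
\[
\Delta(z)=P^0(z)P^1(-z)-P^0(-z)P^1(z)
\]
is not identically zero. Indeed, $P^0(z)$ would otherwise divide $P^0(-z)$ and thus be even, while $(P^0)'(0)=P^0(0)\ne0$. The choice $\rho=(1-\theta)\rho_0+\theta\rho_1$ gives $P^\theta=(1-\theta)P^0+\theta P^1$. A common zero of $P^\theta(z)$ and $P^\theta(-z)$ is a zero of $\Delta$, and each point is a zero of $P^\theta$ for at most one $\theta$. Hence, for all but finitely many real $\theta$, these two polynomials are coprime and $\rho(1)\ne0$.

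Proposition \ref{prop:realization} now gives the order $\deg\omega+1\ge(m+2)\kappa\ge n$, with
\[
s=\deg\omega-\kappa+m\le(m+1)\kappa+4m+3
\]
stages. Together with \eqref{kappa}, this proves \eqref{upper}.
\end{proof}

\section{RK methods with positive weights and three exceptional cases}\label{sec:positive}
By Lemma \ref{lem:omega} and Proposition \ref{prop:realization}, positivity of the weights corresponds to stability of $P[\omega]$. This leads to the answer to Task (2).

\begin{theorem}[Sharpness for positive weights]\label{thm:positive}
Let $m\ge1$.
\begin{enumerate}[(i)]
\item If $m\notin\{1,3,5\}$, then for every $n\ge1$ there is a method of type $(m,n)$ with positive weights which satisfies \eqref{upper}. Its $m$ accurate times lie in $(0,1)$ and may depend on $n$. In particular, $s_m^+(n)=\frac{m+1}{m+2}n+O(m)$.
\item If $m\in\{1,3,5\}$, then
\[
\frac{m+1}{m+2}<\liminf_{n\to\infty}\frac{s_m^+(n)}n\le\limsup_{n\to\infty}\frac{s_m^+(n)}n\le\frac{m+2}{m+3}.
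\]
\end{enumerate}
\end{theorem}

The exceptions come from the midpoint. For odd $m$, a symmetric set of times contains $1/2$, so near the barrier a fraction $1/(m+2)$ of the zeros of $\omega$ lies at the origin. The two parts of the proof show that the critical fraction is $1/9$.

\subsection{Construction of stable polynomials}\label{sub:construction}
We start from a polynomial with zeros only at $0$ and $\pm1$. The next lemma is proved in Appendix \ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $\alpha\ge0$ and $\beta\ge1$ be integers. If $\beta=1$ or $\alpha\ge4\beta$, then $P[t^\beta(t^2-1)^\alpha]$ is stable.
\end{lemma}

Then we detach groups of zeros from $\pm1$. For this we use a theorem of Saff and Varga \cite{SV}: for integers $\beta\ge2$ and $\alpha\ge0$, the Pad\'e numerator
\[
L_{\beta,\alpha}(\zeta)=\sum_{j=0}^\beta\binom\beta j(\alpha+\beta-j)!\,\zeta^j
\]
has no zero in the sector $|\arg\zeta|\le\arccos\frac{\beta-\alpha-2}{\beta+\alpha}$. Thus $L_{\beta,\alpha}$ is stable for $1\le\beta\le\alpha+1$, the case $\beta=1$ being obvious.

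\begin{lemma}\label{lem:detach}
Let $1\le\beta\le\alpha+1$, let $q$ be a real polynomial with $q(1)\ne0$, and put
\[
\omega_\varepsilon(t)=q(t)(t^2-1)^\alpha\big(t^2-(1-\varepsilon)^2\big)^\beta .
\]
If $P[\omega_0]$ is stable, then $P[\omega_\varepsilon]$ is stable for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $d=\deg P[\omega_0]$. For small $\varepsilon>0$, the degree of $P[\omega_\varepsilon]$ is $d+\beta$. Its coefficients converge to those of $P[\omega_0]$, so $d$ of its zeros converge to the zeros of $P[\omega_0]$. To locate the others, note that
\[
\varepsilon^{-\alpha-\beta}\omega_\varepsilon(1+\varepsilon t)\to2^{\alpha+\beta}q(1)\,t^\alpha(1+t)^\beta
\]
coefficientwise. By \eqref{FP}, locally uniformly for $\zeta\ne0$,
\[
\varepsilon^{-\alpha-\beta-1}F[\omega_\varepsilon](\zeta/\varepsilon)\to2^{\alpha+\beta}q(1)\,\zeta^{-\alpha-\beta-1}L_{\beta,\alpha}(\zeta).
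\]
By Hurwitz's theorem, the remaining $\beta$ zeros are $(\zeta_j+o(1))/\varepsilon$, where the $\zeta_j$ are the zeros of $L_{\beta,\alpha}$. Hence all zeros have negative real part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}(i)]
Let $\kappa$ be given by \eqref{kappa}. For even $m$, start from $t(t^2-1)^{\alpha}$ with $\alpha=\kappa+\frac m2(\kappa+1)$. Apply Lemma \ref{lem:stable}, and then Lemma \ref{lem:detach} $m/2$ times with $\beta=\kappa+1$ and decreasing values of $\varepsilon$. The multiplicity left at $\pm1$ is always at least $\kappa$, so each application is allowed. We obtain distinct $\gamma_j\in(0,1)$ such that $P[\omega]$ is stable for
\[
\omega(t)=t(t^2-1)^\kappa\prod_{j=1}^{m/2}(t^2-\gamma_j^2)^{\kappa+1}.
\]
For odd $m\ge7$, start from $t^{\kappa+1}(t^2-1)^\alpha$ with $\alpha=\frac{m+1}2(\kappa+1)\ge4(\kappa+1)$. Lemma \ref{lem:stable} applies again. Detach one pair of simple zeros and $(m-1)/2$ pairs of multiplicity $\kappa+1$. Then $P[\omega]$ is stable for
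\[
\omega(t)=t^{\kappa+1}(t^2-1)^\kappa(t^2-\gamma_0^2)\prod_{j=1}^{(m-1)/2}(t^2-\gamma_j^2)^{\kappa+1}.
\]
In both cases $\omega$ is odd and has $m$ distinct zeros of multiplicity $\kappa+1$ in $(-1,1)$. A stable polynomial $P(z)$ is coprime to $P(-z)$. So Proposition \ref{prop:realization} gives a method with positive weights, $m$ controls of order $\deg\omega+1\ge n$, and at most $(m+1)\kappa+2m+2$ stages. This implies \eqref{upper}.
\end{proof}

\subsection{Analysis of the exceptional cases}\label{sub:exceptional}
We show that a sequence of methods approaching the barrier would give a certain rational function a holomorphic inverse on the right half-plane, and that no such inverse exists for $m=1,3,5$.

\begin{proof}[Proof of Theorem \ref{thm:positive}(ii)]
The last inequality follows from part (i), since $s_m^+(n)\le s_{m+1}^+(n)$. Suppose the first inequality fails. By Theorem \ref{thm:barrier}, there is then a sequence of methods of type $(m,n)$ with positive weights, $n\to\infty$ and $s/n\to(m+1)/(m+2)$. Take $\omega$, $P=P[\omega]$ and $\kappa=n-1-s$ from Lemma \ref{lem:omega}. Then $P$ is stable and $\kappa/n\to1/(m+2)$.
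\begin{enumerate}[(1)]
\item \textbf{Location of the zeros of $\omega$.} Write $P(z)=\prod_l(1+\lambda_lz)$, where $\re\lambda_l>0$. By \eqref{FP},
\[
\omega(t)=\prod_l\Big(1+\lambda_l\frac d{dt}\Big)\frac{(t-1)^{n-1}}{(n-1)!}.
\]
If a polynomial $f$ has no zero in $\re t>1$, then $\re(f'/f)\ge0$ there, so $f+\lambda_lf'$ has no zero there either. By this fact and parity, all zeros of $\omega$ satisfy $|\re t|\le1$.

For large $n$, there are at most $m+2$ zeros of multiplicity at least $\kappa$. Hence the set $\{-1,1,\gamma_1,\dots,\gamma_m\}$ is symmetric, and it contains $0$ because $m$ is odd. Along a subsequence, its points converge to a symmetric list $\xi_1,\dots,\xi_{m+2}$ in $[-1,1]$, which contains $0$ and $\pm1$ and may have repetitions. Apart from $\kappa$ zeros at each point of the set, $\omega$ has only $o(n)$ zeros. Therefore
\begin{equation}\label{G}
G_n(t):=\frac{\omega'(t)}{n\,\omega(t)}\to G(t):=\frac1{m+2}\sum_{j=1}^{m+2}\frac1{t-\xi_j},
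\end{equation}
uniformly on $[t_0,\infty)$ for every $t_0>1$. Also $G_n(t)\ge\kappa/(n(t-1))$ for all $t>1$.

\item \textbf{Construction of an inverse of $G$.} On $(1,\infty)$, the function $G$ decreases strictly from $\infty$ to $0$. For $z>0$, let $\tau(z)>1$ be the solution of $G(\tau)=z$. Let $f_n$ be the probability density on $(1,\infty)$ proportional to $e^{-nzt}\omega(t)$. Logarithmic differentiation of the integral in \eqref{laplace} shows that its mean is
\[
\tau_n(z)=1+\frac1z-\frac{P'(nz)}{P(nz)} .
\]
Fix $z>0$ and $0<\varepsilon<\tau-1$, where $\tau=\tau(z)$. We have $f_n'=n(G_n-z)f_n$. By step (1), there is an $\eta>0$ such that, for large $n$, $f_n'\ge n\eta f_n$ on $(1,\tau-\varepsilon]$ and $f_n'\le-n\eta f_n$ on $[\tau+\varepsilon,\infty)$. Integration by parts gives
\[
\int_1^{\tau-\varepsilon}(\tau-\varepsilon-t)f_n\,dt\le\frac1{n\eta},\qquad\int_{\tau+\varepsilon}^\infty(t-\tau-\varepsilon)f_n\,dt\le\frac1{n\eta}.
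\]
Since $\varepsilon$ is arbitrary, $\tau_n(z)\to\tau(z)$ for every $z>0$.

As $P$ is stable, the functions $P'(nz)/P(nz)$ are holomorphic with positive real part on the half-plane $\re z>0$. They form a normal family. By Vitali's theorem, $\tau$ extends holomorphically to this half-plane, and $G(\tau(z))=z$ holds there by the identity theorem.

Let $\mathcal D$ be the image of the half-plane under $\tau$, and let $\mathcal U$ be the set where $G$ is finite and $\re G>0$. Then $\mathcal D$ is an open connected subset of $\mathcal U$ which contains $(1,\infty)$, and $G$ is injective on it. It is also closed in $\mathcal U$: if $\tau(z_l)\to t\in\mathcal U$, then $z_l\to G(t)$, so $t=\tau(G(t))$. Hence $\mathcal D$ is a connected component of $\mathcal U$.

\item \textbf{The contradiction.} By the symmetry of the $\xi_j$,
\[
\re G(t)=\frac{\re t}{m+2}\,\varphi(t),\qquad\varphi(t)=\sum_{j=1}^{m+2}\frac{|t|^2-\xi_j^2}{|t^2-\xi_j^2|^2}.
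\]
Clearly $\varphi>0$ for $|t|>1$. Since some $\xi_j$ is $0$, there is an $r\in(0,1)$ with $\varphi>0$ for $0<|t|\le r$. For real $v\ne0$, put $\sigma_j=\xi_j^2/v^2$. The identity $8(1-\sigma)+(1+\sigma)^2=(\sigma-3)^2$ and $m\le5$ give
\[
v^2\varphi(\mathrm iv)=\sum_{j=1}^{m+2}\frac{1-\sigma_j}{(1+\sigma_j)^2}\ge1-\frac{m+1}8>0 .
\]
So $\varphi$ is positive near the segment from $\mathrm ir$ to $2\mathrm i$. We can thus go from $2$ to $r$ inside $\mathcal U$: along the circle $|t|=2$, then downwards slightly to the right of the imaginary axis, and then along the circle $|t|=r$. It follows that $(0,r]\subset\mathcal D$. But $G$ takes every sufficiently large positive value both on $(0,r]$ and on $(1,\infty)$. This contradicts its injectivity on $\mathcal D$.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}
For linear quadratic problems with constant coefficients, $m$ internal-stage controls of order $n$ at distinct times other than the ends of the step require $\frac{m+1}{m+2}n+O(m)$ stages, and this number suffices with nonzero weights. It suffices with positive weights exactly when $m\notin\{1,3,5\}$. Thus the order $s+1$ of Gauss collocation can be exceeded by a fixed factor at any fixed number of stages, but not at all $s$ of them.

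Two questions remain. We have not found the asymptotic value of $s_m^+(n)/n$ for $m=1,3,5$. For $m=1$, its limit points lie in $(2/3,3/4]$. Also, the general construction with positive weights places the accurate times other than the midpoint close to the ends of the step, and it gives no bounds on the error constants. It would be useful to find more methods with well separated times, like the one in Example \ref{ex:five}.

\appendix
\section{Proof for Proposition \ref{prop:conditions}}\label{app:conditions}
Let $\Pi_x$ and $\Pi_p$ be the projections of $y=(x,p)$ to $(x,0)$ and $(0,p)$. For a word $w$ of length $|w|$, let $H_w$ be the matrix obtained by replacing each $\cA$ by $\Pi_xH$ and each $\bar\cA$ by $\Pi_pH$. Then $\sum_{|w|=l}H_w=H^l$. Solving the stage equations in \eqref{discrete} by a Neumann series, we get $y_{ki}=T_iy_k$ and $y_{k+1}=\Phi y_k$, where
\[
T_i=\sum_wh^{|w|}(w\one)_iH_w,\qquad\Phi=I+\sum_wh^{|w|+1}(b^Tw\one)HH_w .
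\]
Suppose that \eqref{conditions} holds with some $\nu\ge1$ in place of $n$. This is always true for $\nu=1$. Then
\[
\Phi=e^{hH}+h^{\nu+1}E+O(h^{\nu+2}),\qquad\Pi_pT_i=\Pi_pe^{c_ihH}+h^\nu D+O(h^{\nu+1}),
\]
with
\[
E=\sum_{|w|=\nu}\Big(b^Tw\one-\frac1{(\nu+1)!}\Big)HH_w,\qquad D=\sum_{|w|=\nu-1}\Big((\bar\cA w\one)_i-\frac{c_i^\nu}{\nu!}\Big)\Pi_pHH_w .
\]
We can write $\Phi=\exp(h\tilde H)$ with $\tilde H=H+h^\nu E+O(h^{\nu+1})$. So the $y_k$ are the node values of the solution of \eqref{canonical} with $H$ replaced by $\tilde H$. Since \eqref{canonical} is uniquely solvable, its solution depends smoothly on the matrix. Hence $y_k=y^*(t_k)+h^\nu\psi(t_k)+O(h^{\nu+1})$, where $\psi=(\psi_x,\psi_p)$ solves
\[
\dot\psi=H\psi+Ey^*,\qquad\psi_x(0)=0,\qquad\psi_p(t_f)=M\psi_x(t_f).
\]
Consequently, uniformly in $k$,
\begin{equation}\label{expansion}
\Pi_p\big(y_{ki}-y^*(t_k+c_ih)\big)=h^\nu\big(\Pi_p\psi(t_k)+Dy^*(t_k)\big)+O(h^{\nu+1}).
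\end{equation}
Taking $\nu=n$ proves sufficiency.

For necessity, suppose that the control has order $n>\nu$. We show that \eqref{conditions} holds with $\nu+1$, and the result follows by induction. Take $B=I$, so that the control determines the costate. Then \eqref{expansion} gives
\[
\Pi_p\psi(t)+Dy^*(t)=0\qquad(0\le t\le t_f).
\]
Keep $H$ fixed and let $t_f\to0$. Then $y^*(0)\to(x_0,Mx_0)$ and $\psi(0)\to0$. The vectors $(x_0,Mx_0)$ with $M=0$ and $M=I$ span the whole space, so $D=0$. For every $t_f$ we now have $\Pi_p\psi\equiv0$, and in particular $\psi(0)=0$. Differentiating at $t=0$ gives $\Pi_pEy^*(0)=0$, and the same limit gives $\Pi_pE=0$.

The identities $D=0$ and $\Pi_pE=0$ are polynomial in $H$, and they hold for all $A$, $Q>0$ and $R>0$. Hence they hold for the matrix $H$ of every linear Hamiltonian system, in any dimension. It remains to show that the functions $H\mapsto\Pi_pHH_w$, $|w|=l$, are linearly independent on these matrices.

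Given $w$, consider the Hamiltonian $\sum_{j=0}^l\eta_j\xi_{j+1}$ in canonical pairs $(\xi_j,\eta_j)$, $0\le j\le l+1$. Its equations include $\dot\xi_j=\xi_{j+1}$ for $j\le l$. Put $(x^j,p^j)=(-\eta_j,\xi_j)$ if $j=0$ or if the $j$-th letter of $w$ is $\bar\cA$, and put $(x^j,p^j)=(\xi_j,\eta_j)$ otherwise. This change of variables is canonical. For a word $w'$ of length $l$, the $\xi_0$-coordinate of $\Pi_pHH_{w'}y$ equals the $\xi_{l+1}$-coordinate of $y$ if $w'=w$, and it is zero otherwise. This proves the independence, so all coefficients in $D$ and $E$ vanish.\qed

\section{Proof for Lemma \ref{lem:stable}}\label{app:stable}
Put $I_j^\alpha=F[t^j(t^2-1)^\alpha](z)$. We must show that $I_\beta^\alpha\ne0$ when $\re z\ge0$ and $z\ne0$.

\medskip\noindent\textbf{The case $\beta=1$.} We have $I_0^0=1/z$ and $I_1^0/I_0^0=1+1/z$. For $\alpha\ge1$, \eqref{laplace} gives
\[
zI_0^\alpha=2\alpha I_1^{\alpha-1},\qquad zI_1^\alpha=(2\alpha+1)I_0^\alpha+2\alpha I_0^{\alpha-1},
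\]
and hence $I_1^\alpha/I_0^\alpha=(2\alpha+1)/z+I_0^{\alpha-1}/I_1^{\alpha-1}$. By induction,
\begin{equation}\label{ratio}
I_0^\alpha\ne0\quad\text{and}\quad\re\big(I_1^\alpha/I_0^\alpha\big)>0\qquad(\re z\ge0,\ z\ne0).
\end{equation}

\medskip\noindent\textbf{Reduction for $\beta\ge2$.} Applying \eqref{laplace} to $t^j(t^2-1)^{\alpha+1}$, we see that $X_j=I_j^\alpha$ satisfies
\begin{equation}\label{rec}
z(X_{j+2}-X_j)-(j+2\alpha+2)X_{j+1}+jX_{j-1}=0\qquad(j\ge0).
\end{equation}
With $\theta=1/(2\alpha+2)$ and $\zeta=(2\alpha+2)/z$, this reads
\[
X_{j+2}=X_j+\zeta\big((1+j\theta)X_{j+1}-j\theta X_{j-1}\big).
\]
Thus every solution has $X_\beta=U(\zeta)X_0+V(\zeta)X_1$, for real polynomials $U$ and $V$ which depend continuously on $\theta$. By induction, $U$ has the parity of $\beta$ and $V$ has the opposite parity. Also $W=U+V$ has degree exactly $\beta-1$ for all $\theta\ge0$, and $W(0)=1$.

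We claim that $W$ is stable for all real $\theta\in[0,1/(8\beta+2)]$, a range which covers all $\alpha\ge4\beta$. Assume this for the moment. For $\re\zeta\ge0$ we then have $W(\zeta)\ne0$ and $|W(-\zeta)|\le|W(\zeta)|$. That is, $U$ and $V$ do not both vanish, and $\re(U\bar V)\ge0$. If $I_\beta^\alpha=UI_0^\alpha+VI_1^\alpha$ were zero, we would get $V\ne0$ and $\re(I_1^\alpha/I_0^\alpha)=-\re(U/V)\le0$. This contradicts \eqref{ratio}.

For $\theta=0$ the claim is true: with $X_0=X_1=1$ and $\re\zeta\ge0$, all the ratios $X_{j+2}/X_{j+1}=\zeta+X_j/X_{j+1}$ have positive real part. The zeros of $W$ move continuously with $\theta$. So it suffices to show that $W$ has no nonzero imaginary zero for any real $\alpha\ge4\beta$.

\medskip\noindent\textbf{No zero on the imaginary axis.} At such a zero, $U=V=0$ by parity. By conjugation we may assume $z=\mathrm i\sqrt3\,\eta$ with $\eta>0$. The linear form $X_\beta$ then vanishes on all solutions of the equations \eqref{rec} with $0\le j\le\beta-2$. So it is a linear combination of their left-hand sides. Write the coefficients as $(\mathrm i\sqrt3)^jK_j$, and put $K_j=0$ for $j<0$ and for $j>\beta-2$. Comparing the coefficients of $X_{j-1}$ gives
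\begin{equation}\label{adjoint}
3jK_j+\mu_jK_{j-2}=\eta(3K_{j-1}+K_{j-3}),\qquad\mu_j=2\alpha+j\ge9j\qquad(1\le j\le\beta).
\end{equation}
If $K_0=0$, then all $K_j$ vanish, which is impossible. We rescale so that $K_0=1$, and then all $K_j$ are real. Since $3j+\mu_j$ increases with $j$, there is an $l\in\{0,\dots,\beta\}$ such that
\[
4\eta\ge3j+\mu_j\quad(1\le j\le l),\qquad4\eta\le3j+\mu_j\quad(l<j\le\beta).
\]

For $j\le l$ we work forwards. Write
\[
(K_{j-3},K_{j-2},K_{j-1},K_j)=(d_0,\ d_0+d_1,\ d_0+2d_1+d_2,\ d_0+3d_1+3d_2+d_3).
\]
Then \eqref{adjoint} becomes
\[
3j\,d_3=(4\eta-3j-\mu_j)d_0+(6\eta-9j-\mu_j)d_1+(3\eta-9j)d_2 .
\]
The three coefficients are at least $0$, $(\mu_j-9j)/2$ and $3(\mu_j-9j)/4$, so they are nonnegative. For $j=1$ we have $(d_0,d_1,d_2)=(0,0,1)$, and each step replaces this triple by $(d_0+d_1,d_1+d_2,d_2+d_3)$. So $d_0,d_1\ge0$ and $d_2\ge1$ throughout, which gives
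\begin{equation}\label{forward}
K_l>K_{l-1}\ge0 .
\end{equation}

For $j>l$ we work backwards, and write the reversed list $(K_j,K_{j-1},K_{j-2},K_{j-3})$ in the same form. Then \eqref{adjoint} becomes
\[
\eta\,d_3=(3j+\mu_j-4\eta)d_0+(\mu_j-3\eta)(2d_1+d_2).
\]
Both coefficients are nonnegative, since $3\eta\le(9j+3\mu_j)/4\le\mu_j$. For $j=\beta$ we have $(d_0,d_1,d_2)=(0,0,K_{\beta-2})$. Hence the entries of the triple remain all nonnegative or all nonpositive as $j$ decreases. On reaching $j=l$, we obtain $K_l(K_{l-1}-K_l)\ge0$. This contradicts \eqref{forward}, and the lemma is proved.\qed

\end{document}
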